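# How Much Must a Reactive Agent Remember? A Trichotomy for Propositional KELPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kowalski and Sadri showed that the operational semantics of their language KELPS produces exactly the reactive interpretations, in which every action is supported by a rule whose earlier conditions have been met. It stores no past states. Instead it stores partially evaluated rules, and these can accumulate without bound.

In this paper, we determine how far this store can be compressed. We consider propositional programs of size $n$, with time offsets written in unary. Their temporal constraints come from any fixed finite set of order-definable relations that includes $<$ and $\le$. The worst-case number of bits that a deterministic implementation must keep, in order to identify the supported actions, has one of three growth rates. It is polynomial if the relations are closed under pointwise minimum. Otherwise, it is $2^{\Theta(\sqrt n)}$ if every relation is a conjunction of weak inequalities and not-all-equal constraints, and $2^{\Theta(n)}$ if not. Adding *min*, $\ne$ or *max* to the inequalities gives the three rates respectively.

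The lower bounds hold for a single rule and for every deterministic agent that always generates a reactive model, although an agent with no memory can make the same rule true proactively.

## 1 Introduction

A system that responds to patterns of events has to remember something about its past. Active databases, event recognisers and rule-based agents all face this need, and all try to meet it without keeping the whole history.

In KELPS (Kowalski and Sadri 2016), a program is a set of rules *antecedent* → *consequent* about timestamped states and events, and an agent performs actions to make the rules true. Theorems 3 and 4 of that paper identify the interpretations produced by its operational semantics (OS) as the *reactive* ones. The OS overwrites the current state at each step, but it keeps a residual rule for every partial match of an antecedent. The authors leave most optimisations aside, and observe that some of them change what the OS can produce. We ask how much any optimisation can save while preserving their characterisation.

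The answer depends on the temporal constraints. KELPS leaves these to an auxiliary theory, and gives inequalities, $min(T1,T2,T)$ and $max(T1,T2,T)$ as examples. Figure 1 shows that constraints which look equally harmless have very different costs.

| Constraints besides $<$ and $\le$ | Use with *smoke(T1)* ∧ *heat(T2)* ∧ *open(T3)* | Bits of memory |
|---|---|---|
| none | The door opens after both signals. | $n^{O(1)}$ |
| *min* | The door opens with the first signal. | $n^{O(1)}$ |
| $\ne$ | The signals come at different times. | $2^{\Theta(\sqrt n)}$ |
| *max* | The door opens with the second signal. | $2^{\Theta(n)}$ |
| *min* and $\ne$ | The door opens with the first of two separate signals. | $2^{\Theta(n)}$ |

Fig. 1: Worst-Case Memory for Propositional Programs of Size $n$.

We prove that these three rates are the only ones, for propositional programs with unary offsets over a finite set of order-definable constraints containing $<$ and $\le$. The middle rate is the least expected. With $\ne$, a single antecedent can force an agent to retain $2^{\Omega(\sqrt n)}$ bits. Yet, for any one such antecedent, every history can be shortened to an equivalent history of length $2^{O(\sqrt n)}$.

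The lower bounds also measure the cost of excluding proactive models. The hard rules only require an alarm after a pattern has occurred. Raising the alarm at every time makes them true, so all the memory is spent on being reactive.

The remaining sections present the setting, the reduction of rules to patterns, the classification, related work and future work. Complete proofs are in the Appendix.

## 2 KELPS with a Fixed Set of Temporal Constraints

### 2.1 Vocabulary

The *arrangement* of a tuple of numbers records which coordinates are equal and which are smaller than which.

***Definition.*** An *order relation* is a set of tuples of rationals, of a fixed arity, in which membership depends only on the arrangement. It is:

- *min-closed* if it contains the pointwise minimum of any two of its tuples;
- *local* if it is a conjunction of constraints of the forms $x\le y$ and "$x_1,\dots,x_k$ are not all equal".

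A set of relations is min-closed, or local, if all its members are.

The inequalities have both properties. The relation $\ne$ is local but not min-closed. The relation *min* is min-closed. It is not local, because $(1,2,0)$ satisfies every constraint of the two local forms that *min* implies. Similarly, *max* is not local, and its tuples $(0,1,1)$ and $(1,0,1)$ show that it is not min-closed.

Throughout, $\Gamma$ is a finite set of order relations containing $<$ and $\le$. Constants in asymptotic bounds may depend on $\Gamma$.

### 2.2 Programs

Time ranges over the natural numbers. At time $i$ there is a state $S_i$ and a set $ev_i$ of events, consisting of external events $ext_i$ and actions $acts_i$. Events begin at time 1.

We consider *propositional* programs, whose fluents and events have no argument other than a timestamp. A *time term* is $T$, $T+c$ or $c$, for a variable $T$ and a natural number $c$. A *condition* is a Boolean combination of fluent and event atoms that share one time term as their timestamp. A *rule* has the form

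$$\forall X\,[\,antecedent\to\exists Y\,[consequent_1\vee\dots\vee consequent_m]\,].$$

The antecedent and each disjunct are conjunctions of conditions and of relations of $\Gamma$ applied to time terms. The constraints must ensure that no timestamp of a disjunct precedes a timestamp of the antecedent. An action atom that is a conjunct of a disjunct is *bare*.

A *$\Gamma$-program* is a finite set of such rules, together with a causal theory giving the effects and preconditions of events. Its *size* is its number of symbols. Each name counts as one symbol, and numerals are in unary, as in KELPS.

### 2.3 Reactive interpretations

***Definition.*** An action $act$ is *supported* at time $t$ if some disjunct of some rule has a bare atom $act(U)$, and some assignment of times to the variables of the antecedent and that disjunct:

- satisfies their temporal constraints and gives $U$ the value $t$;
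- makes every timestamp of the antecedent earlier than $t$; and
- makes each of their conditions with a timestamp earlier than $t$ true.

An interpretation is *reactive* if it satisfies the preconditions and all its actions are supported. It is a *reactive model* if it also makes the rules true.

Kowalski and Sadri's formal definition does not explicitly require the unevaluated conditions to be no earlier than the action. Their accompanying explanation and step 3 of their OS do, and we follow these. The difference does not affect the rules in our lower bounds.

### 2.4 Monitors and agents

***Definition.*** A *monitor* for a program is a deterministic automaton that reads $(S_0,ev_0),(S_1,ev_1),\dots$, and whose state after $(S_i,ev_i)$ determines the set of actions supported at time $i+1$. The *memory* of an automaton is the binary logarithm of its number of states. $M_\Gamma(n)$ is the least amount of memory that suffices to monitor each $\Gamma$-program of size at most $n$.

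A monitor can replace the first three steps of the OS, which compute the candidate actions. The fourth step chooses any subset of the candidates that respects the preconditions. The resulting cycle again generates exactly the reactive interpretations.

For the lower bounds, we do not insist that an implementation find every supported action.

***Definition.*** An *agent* is a deterministic automaton that reads $ext_1,ext_2,\dots$, and whose state after $i$ inputs determines $acts_{i+1}$. It is *successful* if it generates a reactive model for every sequence of external events.

This covers nondeterministic implementations all of whose runs succeed, because their choices can be fixed state by state. It excludes implementations that succeed only by guessing future events.

## 3 Patterns

***Definition.*** A *$\Gamma$-pattern* $P$ is a finite non-empty set $V$ of variables with a set of constraints. Each constraint is a relation of $\Gamma$ applied to variables, or a *difference constraint* $x\le y+c$ with $c$ an integer. The *size* of $P$ is the number of variables and constraints plus the sum of the numbers $|c|$. $P$ is *offset-free* if it uses only relations of $\Gamma$.

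A *letter* is a subset of $V$, and a *word* is a finite sequence of letters. A variable is *allowed* at the positions whose letters contain it. A *match* assigns an allowed position to every variable so that all constraints hold.

Words $w$ and $w'$ are *equivalent* if, for every word $z$, $wz$ has a match exactly when $w'z$ does. We write $m(P)$ for the binary logarithm of the number of equivalence classes.

An offset-free pattern has an *alarm rule*, with an external event $e_x$ for each variable:

$$\bigwedge_{x\in V}e_x(x)\ \wedge\ \text{constraints of }P\ \to\ alarm(U)\wedge\bigwedge_{x\in V}x<U.$$

We regard it as a program with no fluents and no preconditions. Its size is linear in that of $P$.

***Theorem 1.*** **Patterns determine memory.**

1. A $\Gamma$-program of size $n$ has a monitor with memory at most $\sum_P m(P)$, where the sum is over at most $n$ $\Gamma$-patterns of size $O(n)$.
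2. If $P$ is offset-free, every successful agent and every monitor for its alarm rule has at least $2^{m(P)}-1$ states.

## 4 Relationships between Temporal Constraints and Memory

***Theorem 2.*** **Upper bounds.** Every $\Gamma$-pattern $P$ of size $n$ has $m(P)\le2^{O(n)}$. If $\Gamma$ is local, then $m(P)\le2^{O(\sqrt n)}$. If $\Gamma$ is min-closed, then $m(P)=O(n^5)$.

**Proof Sketch:** In the min-closed case there is an earliest partial match, and it makes the others redundant. A general pattern is a disjunction of exponentially many min-closed patterns.

In the local case, consider a history of length about $2^K$ that cannot be shortened. At scale $2^j$, the part of the pattern that needs a given time identifies that time almost uniquely, so it takes about $j$ bits to describe. Summed over the scales, this is about $K^2/2$ bits. We give a description to which each variable and each constraint contributes, on average, only a constant amount over all scales together. Hence $K^2=O(n)$.

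***Theorem 3.*** **Lower bounds.** If $\Gamma$ is not min-closed, then for all large $n$ there is an offset-free $\Gamma$-pattern $P$ of size at most $n$ with $m(P)\ge2^{\Omega(\sqrt n)}$. If $\Gamma$ is neither min-closed nor local, there is one with $m(P)\ge2^{\Omega(n)}$.

**Proof Sketch:** The history lays out the decision tree of an arbitrary function $f:\{0,1\}^k\to\{0,1\}$. A final letter supplies an argument $s$, and there is a match exactly when $f(s)=1$. All nodes at the same depth share the same variables.

Any relation that is not min-closed can be used to pass the bits of $s$ from one depth to the next, which takes $O(k^2)$ constraints. With a relation that is not local, each bit can be sent directly to the depth where it is needed, which takes $O(k)$.

Combining the three theorems gives the classification.

***Theorem 4.*** **Trichotomy.** Let $\Gamma$ be a finite set of order relations containing $<$ and $\le$. For propositional $\Gamma$-programs with numerals in unary:

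1. If $\Gamma$ is min-closed, then $M_\Gamma(n)=O(n^6)$.
2. If $\Gamma$ is local and not min-closed, then $M_\Gamma(n)=2^{\Theta(\sqrt n)}$.
3. Otherwise, $M_\Gamma(n)=2^{\Theta(n)}$.

In cases 2 and 3, the lower bound holds for every successful agent for a single alarm rule. The same rule is made true by the one-state agent that raises the alarm at every time.

## 5 Related Work

### 5.1 KELPS

Kowalski and Sadri (2016) characterise what their OS generates, without bounding its resources. Broda et al. (2021) translate KELPS over a bounded horizon into answer set programming, and obtain proactive and preventative behaviour as well. Theorem 4 shows that permitting proactive behaviour can save exponentially many bits.

### 5.2 Bounded histories and event recognition

Chomicki (1995) checks temporal integrity constraints using a summary whose size does not depend on the length of the history. Arasu et al. (2004) and Schiff and Özçep (2020) give criteria for a fixed stream query to be computable in bounded memory. The latter also split queries into unions of more strongly ordered ones, as our general upper bound does. In our setting memory is always bounded, and the issue is how it grows with the program.

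Dolev et al. (2014) detect totally ordered patterns with minimum and maximum delays. They keep $O(d^k)$ partial matches for $k$ events and windows of length $d$, and fewer for a special class. If only the existence of a match is required, Theorem 2 gives a number of bits polynomial in $k$ and the delays, without assuming a total order. Amarilli et al. (2026) study the different question of which gap constraints make matching tractable.

### 5.3 Automata for temporal rules

Doubly exponential lower bounds on numbers of states are known for temporal logic (Kupferman and Vardi 2001). They use a stored table followed by a query, an idea found in (Chandra et al. 1981), and so do we. Recursively nested words also give lower bounds for subsequence equivalence (Karandikar et al. 2015).

The closest work on rules is that of Della Monica et al. (2025), in timeline-based planning. They identify a fragment with singly exponential deterministic automata, and show that rules with disjunctions can need larger ones. Our hard rules have a single disjunct, and we give matching exponents for every $\Gamma$ outside the polynomial case. We know of no earlier result giving the intermediate rate.

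### 5.4 Temporal constraint satisfaction

The use of least solutions for min-closed constraints is standard. See Jeavons and Cooper (1995) and, for predicate detection, Chase and Garg (1998). Our treatment of offsets uses the shifting technique of Hochbaum and Maass (1985).

Bodirsky and Kára (2010) classify the satisfiability problem for all finite sets of order relations. The splices in our Appendix correspond to their operation *pp* and its dual, and Lemma 4 adapts their analysis of the sets of coordinates on which tuples are least. The two classifications differ. Adding any one of *min*, $\ne$ and *max* to the inequalities leaves satisfiability in polynomial time, whereas the three choices give three different memory rates.

## 6 Conclusions and Future Work

For propositional KELPS with order-definable constraints and unary offsets, two properties of the constraints determine how far the record needed to identify supported actions can be compressed. The bounds concern the memory kept between cycles, and not the time needed to update it. The upper bounds do not cover the further task of choosing among supported actions so that every goal is eventually achieved.

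It would be useful to classify that task too, and to extend the classification to events with data arguments and to the recursively defined events of LPS, the language of which KELPS is the kernel.

## References

Amarilli, A., Manea, F., Ringleb, T. and Schmid, M. L. 2026. Tractable gap-constraint languages for complex event recognition. arXiv:2606.18878.

Arasu, A., Babcock, B., Babu, S., McAlister, J. and Widom, J. 2004. Characterizing memory requirements for queries over continuous data streams. *ACM TODS* 29(1).

Bodirsky, M. and Kára, J. 2010. The complexity of temporal constraint satisfaction problems. *JACM* 57(2).

Broda, K., Sadri, F. and Butler, S. 2021. Reactive answer set programming. arXiv:2109.10633.

Chandra, A., Kozen, D. and Stockmeyer, L. 1981. Alternation. *JACM* 28(1).

Chase, C. and Garg, V. 1998. Detection of global predicates: techniques and their limitations. *Distributed Computing* 11(4).

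Chomicki, J. 1995. Efficient checking of temporal integrity constraints using bounded history encoding. *ACM TODS* 20(2).

Della Monica, D., Montanari, A. and Sala, P. 2025. Synthesis of timeline-based planning strategies avoiding determinization. arXiv:2507.17988.

Dolev, S., Goldfeld, J. and Puzis, R. 2014. Efficient on-line detection of temporal patterns. arXiv:1410.2480.

Hochbaum, D. and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM* 32(1).

Jeavons, P. and Cooper, M. 1995. Tractable constraints on ordered domains. *Artificial Intelligence* 79(2).

Karandikar, P., Kufleitner, M. and Schnoebelen, P. 2015. On the index of Simon's congruence for piecewise testability. *Information Processing Letters* 115(4).

Kowalski, R. and Sadri, F. 2016. Programming in logic without logic programming. arXiv:1601.00529.

Kupferman, O. and Vardi, M. 2001. Model checking of safety properties. *Formal Methods in System Design* 19(3).

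Schiff, S. and Özçep, Ö. 2020. Bounded-memory criteria for streams with application time. arXiv:2007.16040.

# Appendix

***Proof of Theorem 1.*** (1) Fix an occurrence of a bare action atom $act(U)$. Form a pattern with a variable for each time variable and time term of the antecedent and the disjunct, and a variable $Z$ for time 0. Keep the temporal constraints. Tie each $T+c$ to $T$, and each $c$ to $Z$, by two difference constraints.

Translate time $i$ into the letter containing those variables $x$ for which all conditions with timestamp $x$ are true at $i$. There are two exceptions: $U$ is in no letter, and $Z$ is only in letter 0. Let $W$ consist of all variables except $Z$ and the timestamps of the antecedent.

If $w$ translates the times $0,\dots,t-1$, then the occurrence supports $act$ at $t$ exactly when $w\,W\,(W\setminus\{U\})^j$ has a match for some $j\ge0$. This depends only on the class of $w$, and the class can be updated letter by letter. The monitor stores one class for each occurrence.

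(2) A monitor yields a successful agent with the same states, which raises the alarm whenever it is supported. So consider a successful agent, and identify letters with sets of external events.

The words that already have a match form at most one class. Let $w$ and $w'$ be inequivalent words without a match, where $wz$ has a match and $w'z$ has none. Continue both with empty letters forever. On the first input the agent must raise an alarm, and can do so only after reading $w$. On the second it must never do so. Its states after $w$ and $w'$ therefore differ. ∎

The proof of Theorem 2 uses Lemmas 1 and 2. Fix a pattern of size at most $n$, and divide the positions into consecutive *blocks* of length $H=n^2+1$. An assignment is *aligned* if it avoids the last $n$ positions of every block. Values in different blocks then differ by more than $n$, which gives:

> **(B)** In an aligned assignment, a constraint $x\le y+c$ between different blocks holds exactly when the block of $x$ is earlier. Consequently, moving the occupied blocks while keeping their order preserves every constraint.

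For words made of whole blocks, write $w\approx w'$ if, for every $z$, $wz$ has an aligned match exactly when $w'z$ does.

***Lemma 1.*** If $\approx$ has at most $2^\mu$ classes, then $m(P)\le H(\mu+nH)$.

***Proof.*** A word $w$ has a match exactly when $\emptyset^s w$ has an aligned match for some $0\le s<H$. This is because each of the at most $n$ values of a match excludes only $n$ shifts. So the class of $w$ is determined by recording, for each $s$, the $\approx$-class of the whole blocks of $\emptyset^s w$ and the fewer than $H$ remaining letters. ∎

***Lemma 2.*** Suppose the pattern has only difference constraints and not-all-equal constraints. Then every $\approx$-class contains a word with fewer than $10n^2\,2^{11\sqrt n}$ blocks.

***Proof.*** Let $\preceq$ be the preorder generated by putting $x\preceq y$ for each constraint $x\le y+c$. Call its equivalence classes *clusters*. They are partially ordered by $\preceq$. A set of clusters is *convex* if it contains every cluster lying between two of its members.

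A *fit* of a convex set $C$ in a set $J$ of blocks is an aligned assignment of the variables of $C$ to allowed positions in $J$, satisfying all constraints whose variables lie in $C$. By (B), a fit puts each cluster in one block, and the order of these blocks respects $\preceq$. A cluster $x$ *occurs* in block $e$ if $\{x\}$ fits in $\{e\}$.

**Critical sets.** For an interval $J$ of blocks and $p\in J$, call a convex set *critical for* $(J,p)$ if it fits in $J$ but not in $J\setminus\{p\}$. For fixed $J$, a set is critical for at most $n$ blocks $p$, since any one fit uses all of them. Criticality also passes to subintervals:

> **(C)** Let $C$ be critical for $(J,p)$, and let $J'\subseteq J$ be an interval containing $p$. For any fit of $C$ in $J$, the set $C'$ of clusters that it places in $J'$ is critical for $(J',p)$.

Indeed, $C'$ is convex and fits in $J'$. Any other fit of $C'$ in $J'$ can be substituted into the given fit. A difference constraint across the boundary of $J'$ stays true by (B), and a not-all-equal constraint across it is automatically true. So a fit of $C'$ avoiding $p$ would give a fit of $C$ avoiding $p$.

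Let $w$ be a shortest word in its class, and $p$ one of its blocks. Deleting $p$ changes the class, and by (B) it creates no aligned match. Hence, for some $z$, which we pad to whole blocks, $wz$ has an aligned match and all its aligned matches use $p$. By (C), some set is critical for $p$ and the interval of all blocks of $w$.

**Shrinking the interval.** Suppose $w$ has at least $5N$ blocks, where $N=2^K$ and $K\ge1$. Number them starting from $-2N$. For $L\in\{2,4,\dots,N\}$, a multiple $a$ of $L$ in $[0,N)$, and an integer $r\in[L,2L)$, put

$$J(L,a,r)=[a-r,\ a+L+r).$$

This interval lies in $[-2N,3N)$ and has fewer than $5L$ blocks.

Fix $p\in[0,N)$. The intervals $J(L,a,r)$ with $a\le p<a+L$ form a chain under inclusion, because those at scale $L/2$ lie inside $J(L,a,L)$. Start with all of $w$ and a critical set, and pass down this chain by removing one end block at a time.

When removing a block $e$, choose a fit of the current set in the current interval that puts as many clusters as possible in $e$, and discard those clusters. By (C), the current set stays critical for $p$. Write $C(p,L,r)$ for the set reached at $J(L,a,r)$.

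A *left wait* is a pair $(x,e)$ such that, at some stage, $x$ is minimal in the current set and $e$ is the first block of the current interval in which $x$ occurs. We claim that there are at most $n$ left waits for each $p$.

A minimal cluster stays minimal until it is discarded. Charge the last wait of each cluster to that cluster. For any other wait $(x,e)$, the cluster $x$ survives the removal of $e$. So $e$ is removed from the left, since otherwise $x$ would occur in no remaining block.

In the fit chosen at that step, move $x$ into $e$, using a fit of $\{x\}$ in $\{e\}$. By maximality, some constraint involving $x$ now fails. It is not internal to $x$. Nor can it span different blocks: a not-all-equal constraint would then hold, and a difference constraint would hold by (B) and the minimality of $x$. So it involves at least one cluster discarded at this step, and $x$ is its only surviving cluster.

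Charge the wait to this constraint. The constraint lies within the current set before this step and never afterwards, and it determines $x$. So it is charged only once, which proves the claim. Symmetrically, there are at most $n$ *right waits*, defined using maximal clusters and last occurrences.

**Counting.** Fix $J=J(L,a,r)$. If a cluster $x$ first occurs in the $\delta$-th block of $J$, where $\delta\ge1$, put $u_x=\min(1,2\delta/L)$. Put $u_x=0$ if $x$ does not occur in $J$. Define $v_x$ in the same way from the right end. Let

$$\Phi(L,a,r)=\sum_x(u_x+v_x),\qquad \omega(C)=\prod_{x\text{ minimal in }C}u_x\prod_{x\text{ maximal in }C}v_x .$$

A convex set is determined by its minimal and maximal elements. So the sum of $\omega(C)$ over all convex sets is at most $\prod_x(1+u_x)(1+v_x)\le\exp\Phi(L,a,r)$.

The $L$ sets $C(p,L,r)$ with $a\le p<a+L$ have positive weight, and no set appears among them more than $n$ times. By concavity of the logarithm,

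$$\ln\frac Ln\ \le\ \Phi(L,a,r)+\frac1L\sum_{p=a}^{a+L-1}\ln\frac1{\omega(C(p,L,r))}.$$

Average over the $N$ pairs $(a,r)$ and sum over $L$:

$$\sum_L\ln\frac Ln\ \le\ \frac1N\sum_{L,a,r}\Phi(L,a,r)+\frac1N\sum_{p=0}^{N-1}\sum_L\frac1L\sum_r\ln\frac1{\omega(C(p,L,r))}.\tag{1}$$

For the first term, fix a cluster $x$ and a left endpoint in $[-2N,N)$. Each $L$ has at most one pair $(a,r)$ with this endpoint. The number $\delta$ is the same for all these intervals in which $x$ occurs, and occurrence requires $L>\delta/5$. At most four powers of two lie between $\delta/5$ and $2\delta$, and the scales $L\ge2\delta$ contribute at most 2 in total. So these values $u_x$ sum to at most 6. The same holds for $v_x$, with right endpoints in $[0,3N)$. The first term is therefore at most $2\cdot3\cdot6\,n=36n$.

For the second term, fix $p$. Each summand $\ln(1/u_x)$ belongs to a left wait $(x,e)$, with $\delta=e-(a-r)+1$. For a fixed wait and scale, different $r$ give different $\delta$. The contribution of the wait at that scale is thus at most

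$$\frac1L\sum_{\delta=1}^{L/2}\ln\frac{L}{2\delta}\le\frac12,$$

using $h^h/h!\le\exp h$ with $h=L/2$. It is positive only if $\delta<L/2$ for some $r$. In that case $p-e=(p-a)+r-\delta+1$ lies strictly between $L/2$ and $3L$, which holds for at most three scales. So each wait contributes at most $3/2$. Counting right waits too, the second term is at most $3n$.

Inequality (1) now gives $\tfrac12K^2\ln2-K\ln n\le39n$. Hence $K\le2\log_2n+11\sqrt n$. Taking $K$ as large as possible proves the lemma. ∎

***Proof of Theorem 2.*** **Min-closed case.** Difference constraints are also preserved by pointwise minima. If the constraints have no aligned solution, then $\approx$ has one class.

Otherwise, for a word $w$ of whole blocks, call an aligned solution in the natural numbers a *partial match* if every variable placed within $w$ is at an allowed position. Partial matches exist, since a solution can be moved beyond $w$. They are closed under pointwise minimum, so there is a least one, $\sigma_w$. Let $D_w$ be the set of variables that it places within $w$.

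Suppose $D_w=D_{w'}=D$, and let $\tau$ be an aligned match in $wz$. Then $\tau\ge\sigma_w$, so $\tau$ places all variables outside $D$ in $z$. Shift $\tau$ to the right by $|w'|$. In $\sigma_{w'}$, move the blocks beyond $w'$ past all values of the shifted $\tau$. Both results are solutions, by (B).

Their minimum is a solution that agrees with $\sigma_{w'}$ on $D$ and with $\tau+|w'|$ elsewhere. Moving the latter values back by $|w|$ gives an aligned match in $w'z$. By symmetry, $w\approx w'$. So Lemma 1 applies with $\mu=n$, and $m(P)=O(n^5)$.

**General case.** Choose one permitted arrangement for each $\Gamma$-constraint. This gives $2^{O(n)}$ patterns of size $O(n)$, using only inequalities and difference constraints. A word has a match for $P$ exactly when it has a match for one of them. So $m(P)$ is at most the sum of their values of $m$, which is $2^{O(n)}$ by the previous case.

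**Local case.** Replace each $\Gamma$-constraint by its defining conjunction. The size remains $O(n)$. A block takes polynomially many bits to write down, so Lemmas 1 and 2 give $m(P)\le2^{O(\sqrt n)}$. ∎

The proof of Theorem 3 uses Lemmas 3 to 6. From now on, all patterns are offset-free.

The *levels* of a tuple are its classes of equal coordinates, in increasing order. A *lower set* is the union of an initial sequence of levels, and an *upper set* is the complement of a lower set.

Let $a$ and $b$ be tuples. For a lower set $O$ of $a$, the *lower splice* puts $O$ first, arranged as in $a$, and the other coordinates strictly later, arranged as in $b$. For an upper set $O$ of $a$, the *upper splice* puts $O$ last, arranged as in $a$, and the others strictly earlier, arranged as in $b$.

***Lemma 3.*** An order relation $R$ that is closed under lower and upper splices is local.

***Proof.*** The empty relation is defined by $x\ne x$, so assume $R$ is non-empty. Write $i\preceq j$ if $a_i\le a_j$ for all $a\in R$.

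The lower sets of tuples of $R$ are closed under union, by lower splices, and under intersection, by upper splices. The intersection of those containing $j$ is $\{i:i\preceq j\}$. Hence every set that is downward closed under $\preceq$ is a lower set of some tuple of $R$.

Let $t$ satisfy all the weak inequalities and not-all-equal constraints that hold throughout $R$, and let its levels be $K_1,\dots,K_m$. We show by induction on $i$ that some tuple of $R$ begins with the levels $K_1,\dots,K_i$. The case $i=m$ gives $t\in R$, as required.

Some $b\in R$ is constant on $K_i$, for otherwise $t$ would violate a not-all-equal constraint that holds throughout $R$. The set $D=K_1\cup\dots\cup K_i$ is downward closed, so it is a lower set of some $c\in R$. An upper splice of $c$ with $b$ gives $c'\in R$ that has $D$ as a lower set and is constant on $K_i$. Take a tuple of $R$ beginning with $K_1,\dots,K_{i-1}$. Its lower splice with $c'$, after these levels, begins with $K_1,\dots,K_i$. ∎

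Let $Fork(x,y,y')$ mean that $x\le y$, that $x\le y'$, and that the three are not all equal.

***Lemma 4.*** Suppose some $R\in\Gamma$ is closed under lower splices but is not min-closed. Then every $(\Gamma\cup\{Fork\})$-pattern $P$ can be replaced by a $\Gamma$-pattern $P'$ of linear size with $m(P')\ge m(P)$.

***Proof.*** Take $a,b\in R$ whose pointwise minimum $c$ is not in $R$, and let $K_1,\dots,K_m$ be the levels of $c$. Let $i$ be least such that no tuple of $R$ begins with $K_1,\dots,K_i$. Put $E=K_i\cup\dots\cup K_m$.

For a tuple $t$, let $first(t)$ be the set of coordinates at which its restriction to $E$ is least. No $t\in R$ has $first(t)=K_i$, since a lower splice would then contradict the choice of $i$.

Let $\theta$ be the value of $c$ on $K_i$. Put $A=\{j\in K_i:a_j=\theta\}$ and $B=\{j\in K_i:b_j=\theta\}$, so that $K_i=A\cup B$. If $A$ is non-empty then $A=first(a)$, and likewise for $B$. So neither set equals $K_i$, and both are non-empty. Consider the formula

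$$\exists t\ \Big[R(t)\wedge\bigwedge_{j\in A}x\le t_j\le y\ \wedge\bigwedge_{j\in B}x\le t_j\le y'\ \wedge\bigwedge_{j\in E\setminus K_i}x<t_j\Big].$$

It implies $x\le y$ and $x\le y'$. It excludes $x=y=y'$, which would give $first(t)=K_i$. If $x\le y$ and $x<y'$, it is witnessed by a tuple arranged as $a$, with $A$ at $x$ and the rest of $E$ strictly between $x$ and $y'$. If $x<y$ and $x\le y'$, use $b$ instead. So the formula defines $Fork$ over the rationals.

Obtain $P'$ by substituting this formula, with fresh variables, for each $Fork$ constraint. Let $F$ be the set of fresh variables. Translate each letter $W$ into the word $F^{|F|}\,(W\cup F)\,F^{|F|}$. The original variables are allowed only at the central letters, and the padding has room for any arrangement of the witnesses. So a word has a match for $P$ exactly when its translation has a match for $P'$. Translation respects concatenation, so it preserves inequivalence. ∎

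***Lemma 5.*** For every $k\ge1$, there is a $\{<,\le,Fork\}$-pattern $P$ of size $O(k^2)$ with $m(P)\ge2^k$.

***Proof.*** We work in reversed time. There $Fork$ becomes $Join(x,y,y')$, which means that $x\ge y$, that $x\ge y'$, and that the three are not all equal. We use constraints $x\ge y$, $x>y$ and $Join(x,y,y')$, and call $x$ their *head*. The variables will be listed so that every head comes after the other variables of its constraint.

Read a word letter by letter. At each letter, go through the list and *fire* each unfired variable of the letter for which all constraints with that head are met:

- $x\ge y$ is met if $y$ has fired;
- $x>y$ is met if $y$ fired at an earlier letter;
- $Join(x,y,y')$ is met if both $y$ and $y'$ have fired, at least one of them at an earlier letter.

If all variables fire, their firing times form a match. Conversely, each constraint stays true when its non-head variables move earlier. So, by induction along the list, every variable fires no later than its position in any match. Thus a match exists exactly when all variables fire.

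There are $2k$ *literals* $s_i=0$ and $s_i=1$ about a string $s\in\{0,1\}^k$. We construct patterns $P_0,\dots,P_k$. Each has an *input* $y_\lambda$ for every literal $\lambda$, and an *output* $r$. The inputs are exactly the variables that head no constraint, and $r$ appears only as a head. We maintain the following property.

> For each $f:\{0,1\}^k\to\{0,1\}$ depending only on $s_1,\dots,s_j$, there is a word $w_f$ over the variables of $P_j$ such that, for every $s$: if exactly the inputs of the literals true of $s$ have fired before $w_f$, then $r$ has fired after $w_f$ exactly when $f(s)=1$.

**Base case.** $P_0$ has the inputs and a single constraint $r\ge y_\lambda$, for any one $\lambda$. Use the empty word for the constant 0, and the letter containing all variables for the constant 1.

**Inductive step.** Let $\alpha$ be the literal $s_{j+1}=1$. Add to $P_j$ new inputs $y'_\lambda$, variables $q_\lambda,g,h,r_0,r_1$, a new output $r'$, and the following constraints, for all $\lambda$:

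$$g>y'_\alpha,\qquad h>y'_{\neg\alpha},\qquad Join(q_\lambda,y'_\lambda,y'_\alpha),$$
$$y_\lambda>y'_\lambda,\qquad y_\lambda\ge q_\lambda,\qquad y_\lambda\ge g,$$
$$r_1\ge r,\qquad r_0\ge r,\qquad r_0\ge h,\qquad Join(r',r_0,r_1).$$

This adds $O(k)$ to the size. Write $Y$, $Y'$ and $Q$ for the sets of all $y_\lambda$, $y'_\lambda$ and $q_\lambda$. Let $f_0$ and $f_1$ be obtained from $f$ by fixing $s_{j+1}$. The word $w_f$ has nine parts.

1. The letter $Y'\cup Q\cup Y\cup\{g,h\}$. Afterwards all of $Y'$ has fired. If $\alpha$ is true, then $g$, all of $Q$, and exactly the $y_\lambda$ with $\lambda$ true have fired, and $h$ has not. If $\alpha$ is false, then $h$ and exactly the $q_\lambda$ with $\lambda$ true have fired, and neither $g$ nor any $y_\lambda$ has.
2. The word $w_{f_1}$. If $\alpha$ is true, the new constraints no longer restrict $P_j$, so $r$ fires exactly when $f_1(s)=1$. Otherwise $g$ blocks all of $Y$, and nothing fires.
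3. The letter $\{r_1\}$. Here $r_1$ fires exactly when $\alpha$ is true and $f_1(s)=1$.
4. The letter $Y\cup\{g\}$. If $\alpha$ is false, this fires $g$ and exactly the $y_\lambda$ with $\lambda$ true.
5. The letter $Q$. Afterwards all of $Q$ has fired.
6. The word $w_{f_0}$. If $\alpha$ is false, $r$ fires exactly when $f_0(s)=1$.
7. The letter $\{r_0\}$. Since $r_0$ needs $h$, it fires exactly when $\alpha$ is false and $f_0(s)=1$.
8. The letter containing all variables except $r_0,r_1,r'$, repeated once for each variable. Afterwards all its variables have fired.
9. The letter $\{r_0,r_1,r'\}$. Now $r'$ fires exactly when $r_0$ or $r_1$ fired earlier, that is, exactly when $f(s)=1$.

This completes the induction.

For $P_k$, take the letter of inputs true of $s$, then $w_f$, then enough copies of the letter containing all variables except the output. This word has a match exactly when $f(s)=1$. After reversing time, the part depending on $f$ comes first and the letter depending on $s$ comes last. So the $2^{2^k}$ functions give pairwise inequivalent words. ∎

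***Lemma 6.*** Let $R$ be an order relation. If $R$ is not closed under lower splices, then for every $k\ge1$ there is a $\{<,R\}$-pattern $P$ of size $O(k)$ with $m(P)\ge2^k$. If $R$ is not closed under upper splices, there is such a $\{<,R,Fork\}$-pattern.

***Proof.*** Take $a,b\in R$ and a lower or upper set $O$ of $a$ whose splice is not in $R$. Let $E$ be the complement of $O$. Both sets are non-empty, since otherwise the splice would be arranged as $a$ or $b$.

For $1\le j\le k$ and $\varepsilon\in\{0,1\}$, take a *copy* $(j,\varepsilon)$ of the constraint $R$ on fresh variables $O^{j\varepsilon}\cup E^{j\varepsilon}$. Add variables $lo_0,\dots,lo_k$ and $hi_0,\dots,hi_k$, where $lo_k$ and $hi_k$ are the same variable. Require

$$lo_{j-1}<x<lo_j\quad(x\in E^{j1}),\qquad hi_j<x<hi_{j-1}\quad(x\in E^{j0}).$$

Let $B^{j\varepsilon}$ be the word that lists the levels of $b$ in the variables of copy $(j,\varepsilon)$. Let $A^{j\varepsilon}$ similarly list the levels of $a$ restricted to $E$. Let $\Omega$ list the levels of $a$ restricted to $O$, for each copy in turn.

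Given $f:\{0,1\}^k\to\{0,1\}$, define a word $W_v$ for each binary string $v$ of length at most $k$. If $|v|=k$, it is the single letter $\{lo_k\}$ when $f(v)=1$, and the single letter $\emptyset$ otherwise. If $|v|=j-1<k$, then

$$W_v=\{lo_{j-1}\}\ B^{j1}\ W_{v0}\ A^{j1}\ A^{j0}\ W_{v1}\ B^{j0}\ \{hi_{j-1}\}.$$

Let $W$ be the word for the empty string. Given $s\in\{0,1\}^k$, call copy $(j,\varepsilon)$ *active* if $s_j=\varepsilon$.

**Switches.** We now force the $O$-variables of active copies into $\Omega$, while letting those of inactive copies lie in $W$.

If $O$ is a lower set, give each copy a variable $d$ that must be later than all its $O$-variables. Use the word

$$\Omega\ \{\text{all }d\}\ W\ \{d\text{ of inactive copies}\}.$$

The $d$ of an active copy must precede $W$, which forces its $O$-variables into $\Omega$. The $d$ of an inactive copy can be last.

If $O$ is an upper set, give each copy variables $d$ and $d'$, where $d$ must be earlier than all its $O$-variables. Require $Fork(d_0,d,d')$, for one shared variable $d_0$. Use the word

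$$\{d_0,\text{ all }d,\text{ all }d'\}\ W\ \{\text{all }d\}\ \Omega\ \{d'\text{ of inactive copies}\}.$$

For an active copy, $d_0$ and $d'$ are both first. So $d$ follows $W$, which forces the $O$-variables into $\Omega$. For an inactive copy, $d$ can be first and $d'$ last.

In both cases only the last letter depends on $s$, and that letter does not depend on $f$. So it suffices to show that there is a match exactly when $f(s)=1$.

**If $f(s)=1$.** Put $lo_j$ and $hi_j$ at the two ends of $W_{s_1\dots s_j}$. Within $W_{s_1\dots s_{j-1}}$, put the inactive copy of depth $j$ on its word $B$, and the $E$-variables of the active copy on its word $A$. Put the $O$-variables of active copies in $\Omega$, and the switches as described. Active copies are then arranged as $a$, inactive copies are arranged as $b$, and all other constraints hold.

**If there is a match.** We show by induction on $j$ that $lo_j$ is no earlier than the start of $W_{s_1\dots s_j}$, and that $hi_j$ is no later than its end. This is clear for $j=0$.

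Let $v=s_1\dots s_{j-1}$. By the induction hypothesis, $lo_j$ and all of $E^{j1}$ lie after the start of $W_v$. Within $W_v$, the variable $lo_j$ is allowed only in $W_{v0}$ and $W_{v1}$. This proves the claim for $lo_j$ when $s_j=0$.

When $s_j=1$, copy $(j,1)$ is active. Its $E$-variables cannot all lie in the displayed occurrence of $B^{j1}$, because the copy would then be arranged as the forbidden splice. None of them is allowed in $W_{v0}$, so one of them lies beyond $W_{v0}$. Hence $lo_j$ is no earlier than the start of $W_{v1}$. The argument for $hi_j$ is symmetric, using copy $(j,0)$.

For $j=k$, the variable $lo_k=hi_k$ must lie on the single letter $W_s$. So $f(s)=1$. ∎

***Proof of Theorem 3.*** Suppose $\Gamma$ is not min-closed. If some relation of $\Gamma$ is not closed under lower splices, Lemma 6 gives the bound $2^{\Omega(n)}$, which implies both claims.

Otherwise every relation of $\Gamma$ is closed under lower splices, and Lemma 4 allows us to use $Fork$. Lemma 5 then gives $2^{\Omega(\sqrt n)}$. If $\Gamma$ is also not local, then by Lemma 3 one of its relations is not closed under upper splices, and Lemma 6 gives $2^{\Omega(n)}$. ∎

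***Proof of Theorem 4.*** The upper bounds follow from Theorem 1(1) and Theorem 2. The lower bounds, for monitors and for successful agents, follow from Theorem 1(2) and Theorem 3. Finally, if the alarm is raised at every time, then every match is followed by an alarm, so the alarm rule is true. ∎
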